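# Supervised screening of exponentially many covariates before a test for treatment effect heterogeneity: a sharp independence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised trials can record more baseline variables than patients, yet only a few variables can be tested for interaction with treatment. Wu and Holmes showed that, for a fixed number of covariates, estimated main effects are asymptotically independent of estimated interactions. The outcome may therefore be used to choose what is tested. We prove an independence theorem with no condition on the number of covariates. It requires that the selection regions be convex, and that resampling about $\sqrt n$ of the $n$ patients rarely change the selection. An uncorrected score test on all patients then has its nominal level and its full local power, conditionally on the screening output. For binary outcomes this validates marginal and LASSO rankings of $p$ covariates when $\log p=o(\sqrt n)$. With arbitrarily small jitter it also covers boosting and penalised likelihood under any correlation structure. The order $\sqrt n$ is sharp: when $\log p$ reaches it, independence fails and the type-I error can be arbitrarily close to one.

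## 1 Introduction

A global test for treatment effect heterogeneity (TEH) loses power with each irrelevant variable it includes. One remedy is to rank the covariates by their main effects (Stage 1) and test only the leading ones for interaction (Stage 2). Both stages use the same outcomes, so the remedy needs a justification.

Wu and Holmes [1, Theorem 1] gave one for generalised linear models (GLMs) of fixed dimension. Under the null hypothesis of no interaction, the standardised main-effect estimates are asymptotically independent of the standardised differences between arm-specific coefficients. They recommend screening by LASSO or boosting, and fitting internal risk models with the treatment included. Such methods are most useful in high dimension, where a limit theorem for finitely many coefficients does not apply.

Related independence results arose earlier in genetics [2, 3] and have since been extended. Wang et al. [4] treat ridge screening in linear models, and identify the LASSO and logistic regression as unresolved. Jonker et al. [5] obtain joint independence from all marginal statistics when the covariates are independent and have no main effects. Duan et al. [6] control the false discovery rate after marginal thresholding, for $p$ polynomial in $n$ and sparsely correlated statistics. General post-selection methods allow larger $p$ or other algorithms, but they change the reference distribution [7], adjust the level [8], or divide the information between the stages [9].

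In this article we show that no such correction is needed for a large class of rules, and we locate the dimension at which this stops being true. Theorem 1 derives independence from two properties of the rule, convexity and stability. It allows arbitrary main effects, a non-zero treatment effect, a misspecified screening model, and tested variables that are arbitrary functions of the screening output. Theorem 2 verifies the two properties, and Theorem 3 gives a matching failure. To our knowledge both the criterion and the threshold are new.

Several ingredients are borrowed. Our Stage-2 score is the orthogonal score used by Gao and Hastie [10], cross-fitted as in [11]. The notion of stability is noise stability [12]. Lemma 4 is close in spirit to results for intersections of halfspaces [13] and for empirical risk minimisers [14]. Jittering before selection is due to Tian and Taylor [15]. The proofs use Stein's exchangeable pairs and integration by parts [16], and the counterexample is modelled on Nazarov's random polytopes [17].

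### 1.1 A trial with a binary outcome

The malaria trial analysed in [1] has mortality as its endpoint and a substantial overall treatment effect. For such a trial, suppose that we rank $p$ covariates by their covariance with the arm-centred outcome and test the leading $K$. Our results say that the ranking may be ignored in Stage 2 when $\log p=o(\sqrt n)$. They also say that this condition cannot be relaxed to $\log p\le c\sqrt n$ for any $c>0$.

## 2 Main-effect screening followed by a test for treatment effect heterogeneity

### 2.1 Analysis scheme

We condition on the covariates. The records $V_i=(T_i,y_i)$, $i\le n$, are independent with laws $P_i$, and $T_i$ is Bernoulli with fixed mean $\rho\in(0,1)$. Given $T_i=t$, the outcome has density $\exp\{\vartheta y-b(\vartheta)\}$ with respect to a base measure, where

$$\vartheta=f_i+t\,(\theta+h_i/\sqrt n).\tag{1}$$

The family is normal, gamma, binomial, Poisson or negative binomial, with known dispersion or size. The prognostic terms $f_i$ need not be linear in the covariates. We assume that all $f_i$ and $f_i+\theta$ lie in a fixed compact interval $\Theta$ inside the natural parameter space, and that $|h_i|\le C$. The null hypothesis H0 is $h\equiv0$.

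The parameters and covariates may change with $n$. The letter $C$ denotes constants that do not. Put

$$B_n=\begin{cases}1&\text{for binomial outcomes,}\\ \log n&\text{otherwise,}\end{cases}\qquad \eta_n=B_n/\sqrt n .$$

#### 2.1.1 First stage: screening on main effects

Take an additive model with linear predictors $F_i+\theta'T_i$. Its log-likelihood is

$$\sum_i y_iF_i+\theta'\sum_iT_iy_i-\sum_i\{(1-T_i)b(F_i)+T_ib(F_i+\theta')\}.\tag{2}$$

Apart from the single total $\sum T_iy_i$, this is affine in $V=(V_1,\dots,V_n)\in\mathbb R^{2n}$. We give Stage 1 access to such totals through a *pilot* of fixed dimension,

$$S=\Phi(V)+n^{1/3}\zeta,\qquad \Phi(v)=\sum_i\phi_i(v_i),\qquad \phi_i(t,y)=a_i+a_i't+a_i''y+d\,ty .$$

Here $\zeta$ is an independent standard normal vector, the coefficient vectors are bounded, and $d$ does not depend on $i$. The main example is $\Phi=(\sum T_i,\sum y_i,\sum T_iy_i)$. The added noise is negligible beside the sampling error of these totals, and a rule is free to ignore the pilot.

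Stage 1 then returns a label $M$ from a countable set, with probabilities $q(m\mid v,s)$ defined for all $v\in\mathbb R^{2n}$. Its complete output is $\Xi=(S,M)$.

Let $V^\eta$ be obtained by replacing each record, independently with probability $\eta$, by a fresh draw from $P_i$. Let $\Delta(\eta)$ be the expected total variation distance between the laws of the output on input $V$ and on input $V^\eta$.

**Definition.** The rule is *convex* if, for all $m,s,v,v'$,

$$q\big(m\mid \tfrac{v+v'}2,s\big)\ge\min\{q(m\mid v,s),\,q(m\mid v',s)\}.$$

It is *stable* if $\Delta(\eta_n)\to0$.

A deterministic rule is convex whenever its selection regions are convex. This holds for any recorded sequence of maximisations of affine functions, with ties broken in a fixed order.

#### 2.1.2 Second stage: the interaction test

The output $\xi$ determines variables $z_i(\xi)\in\mathbb R^K$, with $K$ fixed. They may be selected covariates, principal components of selected covariates, or fitted risk scores.

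Write $\mu_{it}$ and $\sigma_{it}^2$ for the mean and variance of $y_i$ in arm $t$, and set

$$\pi_i=\frac{\rho\sigma_{i1}^2}{\rho\sigma_{i1}^2+(1-\rho)\sigma_{i0}^2},\qquad w_i=\rho\sigma_{i1}^2(1-\pi_i),\qquad \psi_i(t,y)=(t-\pi_i)(y-\mu_{it}).$$

Let $\bar z$ be the $w$-weighted mean of the $z_i$, and define

$$\Sigma=\frac1n\sum_iw_i(z_i-\bar z)(z_i-\bar z)^{\mathrm T},\qquad \tilde z_i=\Sigma^{-1/2}(z_i-\bar z),\qquad U=\frac1{\sqrt n}\sum_i\tilde z_i(\Xi)\psi_i(V_i).$$

To estimate the unknown quantities, assign patients to two folds by independent fair coins. For each patient, obtain $(\hat f_i,\hat\theta_i)$ from a no-interaction fit to the records of the other fold, so that $\hat\theta_i$ is constant within folds. Let $\hat U$ be $U$ computed with natural parameters $\hat f_i+t\hat\theta_i$. The test refers $|\hat U|^2$ to $\chi^2_K$. The folds serve only for nuisance estimation, and both stages use all $n$ patients.

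We assume two regularity conditions.

* **(R1)** For every $\xi$, $|z_i(\xi)|\le C$ and the eigenvalues of $\Sigma(\xi)$ are at least $1/C$.
* **(R2)** The fitted natural parameters lie in $\Theta$, and $\sum_i\{(\hat f_i-f_i)^2+(\hat\theta_i-\theta)^2\}=o_P(\sqrt n)$.

Condition (R2) is the usual $n^{-1/4}$ rate, which is also assumed when the variables are pre-specified [11].

### 2.2 On the range of screening rules

#### 2.2.1 Rankings without added noise

A *selection tree* is a fixed rooted tree with $N$ nodes. Its leaves have a common depth, and every other node has at least two children. Stage 1 moves repeatedly to the child $e$ with the largest criterion $\hat G_e$, and $M$ is the leaf reached.

Call the tree *separated* if there are affine functions $G_e(v)=c_e+\sum_i\beta_{ei}\cdot v_i$ such that

$$|\beta_{ei}|\le C,\qquad \sum_i|\beta_{ei}-\beta_{e'i}|^2\ge \frac nC\ \text{ for siblings }e\ne e',\qquad \max_e|\hat G_e-G_e(V)|=o_P\Big(\sqrt{\frac n{\log N}}\Big).\tag{3}$$

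Let the covariates be centred and bounded, and let $r_i=y_i-\bar y_{T_i}$ be the outcome minus its arm mean. Appendix B checks that the following are separated trees of depth $K$ with $\log N=O(\log p)$.

1. Select the $K$ largest values of $|\sum_ix_{ij}r_i|$. The covariate variances must be bounded away from zero, and the pairwise correlations away from $\pm1$.
2. Select the first $K$ variables to enter the LASSO path of $r$. The covariates must be standardised, with absolute pairwise correlations at most $1/(10K)$.

Neither case needs a minimum signal strength or consistent selection.

#### 2.2.2 Multi-step learners with jitter

Let $\mathcal A(\cdot,s)$ be any deterministic rule with convex selection regions and at most $N$ outputs. Its *jittered version* is $M=\mathcal A(V+\lambda\chi,S)$, where $\chi$ has independent standard Laplace coordinates and $\lambda>0$ is fixed. Stage 2 uses the original data. The following examples need no bound on the correlations.

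3. Maximise (2) minus any penalty over $N$ candidates, reading $\sum T_iy_i$ from the pilot. For $k$-sparse coefficients on a grid of polynomial size, $\log N=O(k\log(np))$. Taking $z_i$ to be the fitted $F_i$ gives an internal risk model with the treatment included.
4. Run $k$ rounds of gradient boosting with stumps, rounding the least-squares leaf values to such a grid. Given the earlier rounds, the residual $y_i-(1-T_i)b'(F_i)-T_ib'(F_i+\theta')$ is affine in $V_i$. The pilot supplies the totals needed for a split on treatment. Recording each signed stump and its leaf values gives convex regions, with $\log N=O(k\log(np))$.
5. Record the first $k$ signed entries and exits on the LASSO path of $r$, for any design in general position, with arm means read from the pilot. Each event maximises affine functions [18], and $\log N=O(k\log p)$.

## 3 Theory

Put $\delta(\xi)=n^{-1}\sum_iw_ih_i\tilde z_i(\xi)$. This is the asymptotic mean of $\hat U$ when the variables $z_i(\xi)$ are chosen in advance.

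**Theorem 1.** *Assume (R1) and (R2). If the screening rule is convex and stable, then*

$$\mathbb E\sup_{A\text{ convex}}\Big|\,\mathbb P\{\hat U-\delta(\Xi)\in A\mid\Xi\}-\mathbb P\{\mathcal N(0,I_K)\in A\}\Big|\longrightarrow0.\tag{4}$$

*Under H0, therefore, $\hat U$ is asymptotically independent of the whole output $\Xi$, and the conditional level of the test tends in probability to its nominal value. Under (1), its conditional power is asymptotically that of the same test with the selected variables pre-specified.*

Proof: See Appendix A.

The idea is that an interaction is invisible in certain averages. Averaging a treated record with a control record forgets which outcome came from which arm. We move about $\sqrt n$ records to such averages, at rates chosen to shift $U$ by any prescribed vector. Stability and convexity keep the selection intact. The conditional law of $U$ must then respond to shifts exactly as the normal law does, and this identifies it.

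**Theorem 2.** *Assume (R1), (R2) and $\log N=o(\sqrt n/B_n)$.*

*(i) For a separated selection tree of fixed depth, with $z_i=z_i(M)$, statement (4) holds with $M$ in place of $\Xi$.*

*(ii) If $\sup_{n,i}\mathbb Ee^{2|y_i|/\lambda}<\infty$, every jittered rule of Section 2.2.2 is convex and stable, so (4) holds.*

Proof: See Appendix B.

For normal, binomial and Poisson outcomes, the moment condition in (ii) holds for every $\lambda>0$. With a binary outcome, for example, one may run $o(\sqrt n/\log(np))$ rounds of boosting.

The fixed-dimensional setting of [1] corresponds to using the pilot alone. Take $\Phi$ to be the score of the additive model at the true parameter, and let $z_i$ contain all the covariates. The standardised main-effect estimate is then a function of $S$ up to $o_P(1)$, so it is asymptotically independent of $\hat U$. When $\pi_i$ is constant, $U$ is also the standardised efficient score of the parametric interaction model. The test then agrees to first order with the likelihood ratio test of [1]. This covers normal and Poisson outcomes, and every family when $\theta=0$.

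When $\pi_i$ varies, the weights in $\psi_i$ are forced. Replacing $\pi_i$ by $\pi_i'$ adds the affine statistic $n^{-1/2}\sum\tilde z_i(\pi_i-\pi_i')(y_i-\mu_{iT_i})$ to $U$. If a coordinate of this statistic has variance bounded away from zero, its sign is a convex stable rule on which the modified score depends.

Convexity cannot be omitted either, because the sign of a pre-specified interaction score is a stable rule. The next section shows that the amount of stability required is also right.

## 4 An example at the threshold

Take binary outcomes with $\rho=1/2$, $f_i\equiv f$, $h\equiv0$ and $\theta\ne0$, where $f$ and $\theta$ are fixed. Divide the patients into a fixed number $L\ge2$ of equal strata. Give each stratum $p/L$ covariates, consisting of independent random signs inside that stratum and zeros outside.

Stage 1 is rule 1 with $K=1$. Let $J$ be the stratum of the winning covariate. Let $Z_g$ be the ordinary Wald statistic comparing the treatment log odds ratio inside stratum $g$ with that outside. Stage 2 reports $Z_J$. By the delta method, $Z_J=U+o_P(1)$ when $z_i$ is the indicator of stratum $J$.

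**Theorem 3.** *If $\log p=o(\sqrt n)$, then $Z_J$ is asymptotically standard normal and independent of $J$. If $\log p/\sqrt n\to c\in(0,\infty)$, then*

$$Z_J\ \Longrightarrow\ \kappa\sqrt{\tfrac L{L-1}}\,(D_G-\bar D)+\sqrt{1-\kappa^2}\,D_0 .$$

*Here $D_0,\dots,D_L$ are independent standard normal variables, $\bar D$ is the mean of $D_1,\dots,D_L$, and*

$$\mathbb P(G=g\mid D_0,\dots,D_L)\propto\exp(c_1c\sqrt L\,D_g),\qquad g=1,\dots,L.$$

*The constants $\kappa\neq0$ and $c_1>0$ depend only on $f$ and $\theta$. For every $c>0$, the vector $(Z_1,\dots,Z_L)$ is not asymptotically independent of $J$. For suitable $c$ and $L$, the limiting type-I error is arbitrarily close to one.*

Proof: See Appendix C.

Thus the range of Theorem 2(i) is optimal for binary outcomes, and the failure affects the classical Wald test as well as ours. By Lemma 4, the affine version of this rule is convex and has $\Delta(\eta)\to0$ for every $\eta=o(n^{-1/2})$. The resampling fraction $n^{-1/2}$ in Theorem 1 therefore cannot be replaced by one of smaller order.

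## 5 Discussion

The independence found by Wu and Holmes extends to exponentially many covariates and to selections that remain random in the limit. It ends when a maximum of many linear statistics becomes precise enough to measure a residual sum of squares. With binary outcomes and an effective treatment, that sum of squares is correlated with the interaction score.

Our results are asymptotic and assume a canonical link and fixed $K$. Statement (4) averages over screening outputs, so it gives no guarantee for each rare output separately. For unbounded outcomes we do not know whether the factor $\log n$ is needed. We also do not know whether Theorem 2(ii) holds without jitter.

# Supplementary materials

## Appendix A: Proof of Theorem 1

### Notation and three lemmas

Let $\gamma$ be the density of $n^{1/3}\zeta$. The output has density

$$Q(\xi\mid v)=\gamma(s-\Phi(v))\,q(m\mid v,s),\qquad \xi=(s,m),$$

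and $\Delta(\eta)=\int\mathbb E\{Q(\xi\mid V)-Q(\xi\mid V^\eta)\}_+\,d\xi$. The $y_i$ have a uniformly bounded exponential moment.

Note that also $w_i=(1-\rho)\sigma_{i0}^2\pi_i$. Direct calculation shows that $\psi_i$ is orthogonal to $1$, $t$ and $y$ in $L^2(P_i)$, and that

$$\int\psi_i^2dP_i=\int ty\,\psi_i\,dP_i=w_i,\qquad \sum_iw_i\tilde z_i=0,\qquad \sum_iw_i\tilde z_i\tilde z_i^{\mathrm T}=nI.\tag{5}$$

By (R1), $|\tilde z_i|\le C$.

**Lemma 1.** *There is a symmetric function $k_i(v,v')$, with $|k_i|\le C(1+|y|)(1+|y'|)$, such that $\int k_i(v,v')P_i(dv')=\psi_i(v)$ and*

$$\iint F\big(\tfrac{v+v'}2\big)\,k_i(v,v')\,P_i(dv)P_i(dv')=0\quad\text{for every bounded measurable }F.\tag{6}$$

*Proof.* Drop the index $i$ and put $\alpha_t(y)=(y-\mu_t)/\sigma_t^2$. In arm $t$, integration or summation by parts gives

$$\mathbb E\,\alpha_t(y)e^{\mathrm i xy}=\omega(x)\,\mathbb E\,\tau_t(y)e^{\mathrm ixy}.\tag{7}$$

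For the normal and gamma families, $\omega(x)=\mathrm ix$, and $\tau_t$ equals $1$ and $y/\mu_t$ respectively. For the Poisson, binomial and negative binomial families, $\omega(x)=e^{\mathrm ix}-1$, and $\tau_t$ equals $1$, $(m-y)/(m-\mu_t)$ and $(m+y)/(m+\mu_t)$ respectively, where $m$ is the size parameter. In all cases $\mathbb E\tau_t=1$ and $\mathbb E\alpha_t=0$.

Let $k$ vanish on pairs from the same arm. Otherwise define it, symmetrically, by

$$k\big((1,y),(0,y')\big)=\frac{w}{\rho(1-\rho)}\{\alpha_1(y)\tau_0(y')-\tau_1(y)\alpha_0(y')\}.$$

Its marginal is $w\alpha_1/\rho$ in arm 1 and $-w\alpha_0/(1-\rho)$ in arm 0, which is $\psi$. By (7), the expression in braces has zero integral against every $e^{\mathrm ix(y+y')}$. A mixed pair has midpoint $(1/2,(y+y')/2)$, so (6) follows from uniqueness of Fourier transforms. ∎

**Lemma 2.** *Obtain $V'$ from $V$ by applying $P_i$-reversible Markov kernels $K_i$ independently to the records. Suppose each $K_i$ either stays in place with probability at least $1-\eta/2$ from every state, or is resampling at a rate at most $\eta\le 1$. Then, for integrable $F\ge0$,*

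$$\mathbb E\{F(V)-F(V')\}_+\le\mathbb E\{F(V)-F(V^\eta)\}_+.$$

*Moreover, a stable rule has $\Delta(C\eta_n)\to0$ for every fixed $C$.*

*Proof.* In the first case,

$$\langle g,(I-K_i)g\rangle=\tfrac12\mathbb E\{g(V_i)-g(V_i')\}^2\le2\,\mathbb E\,g(V_i)^21\{V_i\ne V_i'\}\le\eta\|g\|^2 .$$

The same bound is immediate in the second case. Let $N_i$ be resampling at rate $\eta$. Both operators fix constants, and $N_i=(1-\eta)I$ on functions of mean zero. Hence $K_i\succeq N_i\succeq0$, and so $\bigotimes K_i\succeq\bigotimes N_i$.

For an indicator $F$, the two sides of the claim are $\langle F,(I-\bigotimes K_i)F\rangle$ and $\langle F,(I-\bigotimes N_i)F\rangle$. Integration over level sets gives the general case.

In particular, $\Delta$ is non-decreasing. The triangle inequality gives $\Delta(1-(1-\eta)^k)\le k\Delta(\eta)$, which proves the last assertion. ∎

**Lemma 3.** *Fix $I\subset\{1,\dots,n\}$. For $i\in I$, let $g_i(\xi,\cdot)$ have $P_i$-mean zero and satisfy $|g_i(\xi,\cdot)|\le H_i$ for all $\xi$. Both $g_i$ and $H_i$ may depend on the records outside $I$. Put $H^2=\sum_{i\in I}\int H_i^2dP_i$. Then*

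$$\mathbb P\Big\{\Big|\sum_{i\in I}g_i(\Xi,V_i)\Big|>aH/\sqrt\eta\Big\}\le\Delta(\eta)+16/a^2 .$$

*Proof.* Let $V'$ resample the records in $I$ at rate $\eta$, independently of $\Xi$ given $V$. Let $W$ and $W'$ be the sum evaluated at $(\Xi,V)$ and at $(\Xi,V')$.

Given $(\Xi,V)$, the variable $E=W'-(1-\eta)W$ is centred, with variance at most $\eta\sum_I\{H_i(V_i)^2+\int H_i^2dP_i\}$. Chebyshev's inequality, conditional on the records outside $I$, gives $\mathbb P(|E|>a\sqrt\eta H/2)\le8/a^2$.

Put $E^*=W-(1-\eta)W'$. Then $E^*+(1-\eta)E=\eta(2-\eta)W$, so $\eta|W|\le|E|+|E^*|$.

Now consider the measure

$$\min\{Q(\xi\mid v),Q(\xi\mid v')\}\,d\xi\;\mathbb P(V\in dv,V'\in dv').$$

It is dominated by the law of $(\Xi,V,V')$, and has mass at least $1-\Delta(\eta)$ by Lemma 2. It is invariant under exchanging $v$ and $v'$, which exchanges $E$ and $E^*$. It therefore gives mass at most $16/a^2$ to the event in question. ∎

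Since $\eta_n\ge n^{-1/2}$, for a stable rule such a sum is $O_P(n^{1/4}H)$. In particular it is $O_P(n^{3/4})$ when the $H_i$ are bounded by a fixed polynomial in $|y|$.

### Calculations

We first show that the conditional law of $U$ given $\Xi$ converges weakly, in probability, to $\mathcal N(0,I)$.

**Step 1: moving records to midpoints.** Fix $u\in\mathbb R^K$ and put $\varepsilon=n^{-1/2}$. Choose a constant $A$ so that

$$\Lambda(v,v'):=A(1+|y|)(1+|y'|)\ge|(u\cdot\tilde z_i)\,k_i(v,v')|\quad\text{for all }i,\xi.$$

Let $D=\{v:|y|\le A'B_n\}$ for a large constant $A'$. Given $V$ and $\Xi=\xi$, let each record independently *move* to $v'$ with sub-probability density

$$J_i(V_i,v')=\varepsilon\{\Lambda-(u\cdot\tilde z_i(\xi))k_i\}(V_i,v')\,1_D(V_i)1_D(v')$$

with respect to $P_i$, and otherwise stay. The probability of moving is at most $C\varepsilon(1+|y_i|)1_D(V_i)\le C\eta_n$. For fixed $\xi$ the kernel is reversible, because $J_i$ is symmetric.

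Let $V'$ be the result, $R$ the set of moved records, and $V^\circ=(V+V')/2$. Write $\mathbb E_u$ for expectation in this construction. Write $\mathbb E_0$ for the same construction with $u=0$ and the same $\Lambda$ and $D$.

Define

$$p_i(v)=1-\varepsilon1_D(v)\int_D\Lambda(v,v')P_i(dv'),\qquad \tilde\psi_i(v)=1_D(v)\int_Dk_i(v,v')P_i(dv').$$

The probability of staying is $p_i\ell_i$, where $\ell_i=1+\varepsilon(u\cdot\tilde z_i)\tilde\psi_i/p_i$. Both $p_i$ and $\ell_i$ tend to one uniformly.

We take $A'$ so large that, for large $n$, the following hold:

* all $V_i$ lie in $D$ with probability tending to one;
* $|\tilde\psi_i-\psi_i|\le n^{-2}$ on $D$;
* the integral of $\Lambda$ outside $D\times D$ is at most $n^{-2}$.

Let $\nu_i$ be the following measure on points marked "stayed" or "moved". Its first part is $p_iP_i$. Its second part is the image of $\varepsilon\Lambda\,P_i\otimes P_i$ under the midpoint map. The product $\nu=\bigotimes\nu_i$ has mass $1+o(1)$. It is the same for all $\xi$, and for both constructions.

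Fix $\xi$ and start the kernel from $V\sim\bigotimes P_i$. Removing the indicators from $J_i$ only increases the law of a moved midpoint, and (6) then removes the term in $k_i$. Hence

$$\text{law of }(V^\circ,R)\ \le\ \mathcal L_\xi\cdot\nu,\qquad \mathcal L_\xi=\prod_{i\notin R}\ell_i(V_i^\circ).\tag{8}$$

**Step 2: the effect on sums.** Suppose $|g_i(\xi,v)|\le C(1+|y|)^2$, and evaluate all summands at $(\Xi,V_i)$. We claim that

$$\sum_{i\notin R}\frac{g_i}{p_i}=\sum_ig_i+\varepsilon\sum_i(u\cdot\tilde z_i)\int g_i\psi_i\,dP_i+O_P(n^{1/4}).\tag{9}$$

Given $(\Xi,V)$, the left side has variance at most $C\varepsilon\sum(1+|y_i|)^5=O_P(\sqrt n)$. Its conditional mean is

$$\sum g_i+\varepsilon\sum(u\cdot\tilde z_i)g_i\tilde\psi_i/p_i.$$

On $D$ we have $|\tilde\psi_i/p_i-\psi_i|\le C\varepsilon(1+|y|)^2$, so replacing $\tilde\psi_i/p_i$ by $\psi_i$ costs $O_P(1)$. By Lemma 3, replacing $g_i\psi_i$ by its integral costs $\varepsilon\,O_P(n^{3/4})$. This proves (9).

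Set

$$\Phi^\circ=\sum_{i\notin R}\phi_i/p_i,\qquad U^\circ=\varepsilon\sum_{i\notin R}\tilde z_i\tilde\psi_i/p_i .$$

The first is a function of $(V^\circ,R)$, and the second of $(\Xi,V^\circ,R)$. By (5), $\int\phi_i\psi_i\,dP_i=w_id$. Thus (5) and (9) give

$$\Phi^\circ=\Phi(V)+O_P(n^{1/4}),\qquad U^\circ=U+u+o_P(1).\tag{10}$$

Next apply (9) to $g_i=(u\cdot\tilde z_i)^2\tilde\psi_i^2/p_i$, and then use Lemma 3 and (5). This gives $\sum_{i\notin R}(\ell_i-1)^2=|u|^2+o_P(1)$. Expanding the logarithm,

$$\log\mathcal L_\Xi=u\cdot U^\circ-\tfrac12|u|^2+o_P(1)=u\cdot U+\tfrac12|u|^2+o_P(1).\tag{11}$$

We also have

$$\Phi(V')=\Phi(V)+O_P(n^{1/4}).\tag{12}$$

Indeed, given $(\Xi,V)$, the difference has variance $O_P(\sqrt n)$ and mean

$$\sum_i\int\{\phi_i(v')-\phi_i(V_i)\}J_i(V_i,v')P_i(dv').$$

For fixed $\xi$, each summand has $P_i$-mean zero by the symmetry of $J_i$, and is bounded by $C\varepsilon(1+|y_i|)^2$. Lemma 3 applies with $H=O(1)$.

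**Step 3: the selection survives.** Applying Lemma 2 for each fixed $\xi$,

$$\mathbb E_u\Big\{1-\frac{Q(\Xi\mid V')}{Q(\Xi\mid V)}\Big\}_+\le\int\mathbb E\{Q(\xi\mid V)-Q(\xi\mid V^{C\eta_n})\}_+d\xi=\Delta(C\eta_n)\to0.$$

The pilot noise has scale $n^{1/3}$. By (10) and (12), both $\gamma(S-\Phi(V'))$ and $\gamma(S-\Phi^\circ)$ therefore equal $\{1+o_P(1)\}\gamma(S-\Phi(V))$. It follows that

$$q(M\mid V',S)\ge\{1-o_P(1)\}\,q(M\mid V,S).$$

By convexity the same bound holds with $V^\circ$ in place of $V'$.

Define $Q^\circ(\xi\mid V^\circ,R)=\gamma(s-\Phi^\circ)\,q(m\mid V^\circ,s)$, which is a probability density in $\xi$. We have shown that

$$\varrho:=\frac{Q^\circ(\Xi\mid V^\circ,R)}{Q(\Xi\mid V)}\ge1-o_P(1).\tag{13}$$

**Step 4: a shift inequality.** For a function $\mathcal G(\xi,V^\circ,R)$ with values in $[0,1]$, put $\mathcal I(\mathcal G)=\iint \mathcal G\,Q^\circ\,d\nu\,d\xi$. In $\mathbb E_u[\mathcal G\varrho/\mathcal L_\Xi]$, the denominator of $\varrho$ cancels the density of $\Xi$. Hence (8) gives

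$$\mathbb E_u[\mathcal G\varrho/\mathcal L_\Xi]\le\mathcal I(\mathcal G).$$

Apply this bound to $1-\mathcal G$ in the construction with $u=0$, where $\mathcal L=1$. Since $\mathcal I(1)=1+o(1)$, (13) gives $\mathcal I(\mathcal G)\le\mathbb E_0\mathcal G+o(1)$.

Now take $\mathcal G=1\{\xi\in\mathcal B\}F(U^\circ)$, where $F$ is Lipschitz with values in $[0,1]$. By (10), (11) and (13), for each $a>0$ and uniformly over measurable sets $\mathcal B$,

$$\mathbb E\Big[1_{\mathcal B}(\Xi)F(U+u)\min\{e^{-u\cdot U-|u|^2/2},a\}\Big]\le\mathbb E\big[1_{\mathcal B}(\Xi)F(U)\big]+o(1).\tag{14}$$

**Step 5: identifying the limit.** Take $F=1$, let $\mathcal B$ be the whole space, and let $u$ be a signed coordinate vector. Then (14) gives

$$\limsup\mathbb P(-u\cdot U\ge\log a+\tfrac12)\le1/a.$$

So $U$ is tight, and hence so is the sequence of random measures $\operatorname{law}(U\mid\Xi)$.

Let $\Pi$ be a subsequential limit in distribution. Because (14) is uniform in $\mathcal B$, almost surely

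$$\int F(x+u)\min\{e^{-u\cdot x-|u|^2/2},a\}\,\Pi(dx)\le\int F\,d\Pi .$$

This holds simultaneously for countable dense families of compactly supported $F$, of $u$ and of $a$. Let $a\to\infty$ and use continuity. We find that the locally finite measure $e^{|x|^2/2}\Pi(dx)$ dominates each of its translates.

Using both $u$ and $-u$, this measure is translation invariant, and so is a multiple of Lebesgue measure. Thus $\Pi=\mathcal N(0,I)$ almost surely, as required.

### Extension to estimated nuisance parameters

Put $e_i=|\hat f_i-f_i|+|\hat\theta_i-\theta|+n^{-1/2}$, so that $\sum e_i^2=o_P(\sqrt n)$. Since $|\hat w_i-w_i|\le Ce_i$, the estimated weighted mean differs from $\bar z$ by $o_P(n^{-1/4})$, and $\hat\Sigma=\Sigma+o_P(1)$.

Holding the other fold fixed, a Taylor expansion gives

$$\int\hat\psi_i\,dP_i=\rho(1-\hat\pi_i)(\mu_{i1}-\hat\mu_{i1})-(1-\rho)\hat\pi_i(\mu_{i0}-\hat\mu_{i0})=w_i\Big(\theta-\hat\theta_i+\frac{h_i}{\sqrt n}\Big)+O(e_i^2).$$

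The function $\hat\psi_i-\psi_i-\int\hat\psi_i\,dP_i$ is centred and bounded by $Ce_i(1+|y|)$. Apply Lemma 3 to each fold, conditionally on the fold assignment, with $H=o_P(n^{1/4})$. For any bounded weights $c_i(\Xi)$ we obtain

$$\sum_ic_i\hat\psi_i=\sum_ic_i\psi_i+\frac1{\sqrt n}\sum_ic_iw_ih_i+\sum_ic_iw_i(\theta-\hat\theta_i)+o_P(\sqrt n).\tag{15}$$

With $c_i=1$, this shows that $\sum\hat\psi_i=o_P(n^{3/4})$. Estimating $\bar z$ therefore changes the unnormalised score by $o_P(\sqrt n)$.

With $c_i=z_i-\bar z$, we have $\sum c_iw_i=0$. The folds are independent of $\Xi$, so the sum of $c_iw_i$ over either fold is $O_P(\sqrt n)$. On each fold $\theta-\hat\theta_i$ is a constant that is $o_P(1)$. Hence the third term on the right of (15) is $o_P(\sqrt n)$.

As $U$ is tight, we conclude that $\hat U=U+\delta(\Xi)+o_P(1)$. Weak convergence to an absolutely continuous law on $\mathbb R^K$ is uniform over convex sets [19], and (4) follows. ∎

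## Appendix B: Proof of Theorem 2

### Separated trees

**Lemma 4.** *Run a separated tree of fixed depth with the affine criteria $G_e$, and call its output $M^*(V)$. Suppose $\eta\log N\to0$ and $\sigma:=\sqrt{n\eta}\to\infty$. With probability tending to one, $M^*(V)=M^*(V^\eta)$, and each winner along the path exceeds its siblings by more than $\sigma$.*

*Proof.* Write $V'=V^\eta$, $\bar G_e=G_e-\mathbb EG_e(V)$ and $E_e=\bar G_e(V')-(1-\eta)\bar G_e(V)$. Then

$$G_e(V')=G_e(V)-\eta\bar G_e(V)+E_e.\tag{16}$$

Given $V$, each $E_e$ is a sum of independent centred terms, with total variance at most $C\eta\sum(1+y_i^2)$. Bernstein's inequality gives

$$\eta\,\mathbb E\max_e|\bar G_e(V)|\le C\eta\sqrt{n\log N}=o(\sigma).\tag{17}$$

We use induction on the depth. Let $\mathcal E$ be the event that the two paths agree so far, and suppose $\mathbb P(\mathcal E)\to1$. Let $e$ and $e'$ be the next nodes chosen on $V$ and on $V'$. Put

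$$\mathcal R=1_{\mathcal E}\{G_{e'}(V')-G_e(V')\}\ge0.$$

Exchangeability gives $\mathbb E1_{\mathcal E}G_{e'}(V')=\mathbb E1_{\mathcal E}G_e(V)$. Also $\mathbb EE_e=0$, because $e$ is a function of $V$. By (16), (17) and Cauchy–Schwarz,

$$\mathbb E\mathcal R=\mathbb E1_{\mathcal E}\{\eta\bar G_e(V)-E_e\}\le o(\sigma)+C\sigma\,\mathbb P(\mathcal E^c)^{1/2}=o(\sigma).$$

Let $\bar e$ be the runner-up on $V$, and let $\operatorname{gap}(V)=G_e(V)-G_{\bar e}(V)$. With probability tending to one,

$$\sum_i(1+|y_i|^3)\le Cn\qquad\text{and}\qquad\eta\max_e|\bar G_e(V)|\le\sigma/2.$$

Condition on such a $V$. The covariance matrices of the $V_i$ are uniformly positive definite, so by (3) the variance of $E_{\bar e}-E_e$ is at least $\sigma^2/C$. The third absolute moments of its terms sum to at most $C\sigma^2$.

By the Berry–Esseen theorem, $E_{\bar e}-E_e>3\sigma$ with conditional probability at least some constant $c'>0$. If this occurs together with $\mathcal E$ and $\operatorname{gap}(V)\le\sigma$, then (16) gives $\mathcal R\ge\sigma$. Therefore

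$$c'\,\mathbb P\{\operatorname{gap}(V)\le\sigma\}\le\mathbb P(\mathcal R\ge\sigma)+\mathbb P(\mathcal E^c)+o(1)\to0.$$

Finally, $\mathcal R\ge\operatorname{gap}(V')$ on $\mathcal E\cap\{e\ne e'\}$. Hence $\mathbb P(e\ne e')\to0$, which completes the induction. ∎

*Proof of (i).* The rule $M^*$ is convex. Since $\mathbb E|\Phi(V)-\Phi(V^\eta)|^2\le Cn\eta$,

$$\Delta(\eta)\le\mathbb P\{M^*(V)\ne M^*(V^\eta)\}+C\sqrt{n\eta}/n^{1/3}.$$

Lemma 4 with $\eta=\eta_n$ shows that $M^*$ is stable, so Theorem 1 applies to it.

By (3), we can choose $\sigma\to\infty$ with $\sigma=o(\sqrt{n/\log N})$ and $\max_e|\hat G_e-G_e(V)|=o_P(\sigma)$. Lemma 4 with $\eta=\sigma^2/n$ then gives $\mathbb P(M\ne M^*)\to0$. The joint laws of label and test statistic under the two rules therefore differ by $o(1)$ in total variation, and (4) transfers to $M$. ∎

*Verification of rules 1 and 2.* In both rules a node records a sequence of signed covariates, and $\hat G_e=x_e^{\mathrm T}r$ for a centred vector $x_e$. In rule 1, $x_e=\pm x_j$, and boundedness and separation are immediate.

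In rule 2, let the active set be $A$, with $|A|<K$ and sign vector $s_A$. The matrix $(X_A^{\mathrm T}X_A/n)^{-1}$ is within $1/9$ of the identity in maximum row-sum norm. Active coefficients therefore grow in magnitude along the path, and none exits. The optimality conditions show that the next signed variable $(j,s)$ maximises $x_e^{\mathrm T}r$, where

$$x_e=\frac{s(x_j-X_A\alpha)}{1-s\,\alpha\cdot s_A},\qquad\alpha=(X_A^{\mathrm T}X_A)^{-1}X_A^{\mathrm T}x_j,\qquad\|\alpha\|_1\le\tfrac19 .$$

These vectors have bounded entries. The difference of two siblings combines at most $K+1$ columns, one with a coefficient of size at least $9/10$. The Gram matrix of those columns has eigenvalues at least $9n/10$, which gives separation.

For both rules take $G_e=\sum_ix_{ei}(y_i-\bar dT_i)$, where $\bar d=n^{-1}\sum_i(\mu_{i1}-\mu_{i0})$. Hoeffding's inequality gives

$$\max_e|\hat G_e-G_e|=|\bar y_1-\bar y_0-\bar d|\,\max_e\Big|\sum_ix_{ei}T_i\Big|=O_P(\sqrt{\log N}).$$

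This satisfies (3) when $\log N=o(\sqrt n)$.

### Jittered rules

*Proof of (ii).* The function $q(m\mid\cdot,s)$ is the convolution of the indicator of a convex set with a log-concave density. Such a convolution is log-concave [20], so the rule is convex.

For stability, put $\Psi(v)=\sqrt{Q(\cdot\mid v)}\in L^2(d\xi)$, and let $V^{(i)}$ resample record $i$ alone. Total variation is at most the $L^2$ distance between root densities. Expand $\Psi$ in its Hoeffding decomposition and use $1-(1-\eta)^k\le k\eta$. This gives

$$\Delta(\eta)^2\le\mathbb E\|\Psi(V)-\Psi(V^\eta)\|^2\le\eta\sum_i\mathbb E\|\Psi(V)-\Psi(V^{(i)})\|^2.\tag{18}$$

Choose $C_0$ with $\mathbb P(|y_i|\le C_0)\ge1/2$ for all $i$. Apply the triangle inequality through a third copy of record $i$, conditioned on this event. The $i$th term of (18) is then at most

$$8\,\mathbb E\big[1\{|y_i|\le C_0\}\,\|\Psi(V)-\Psi(V^{(i)})\|^2\big].\tag{19}$$

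Suppose $v$ and $v'$ differ only in record $i$. Changing first $q$ and then the normal factor gives

$$\|\Psi(v)-\Psi(v')\|^2\le\frac{|\Phi(v)-\Phi(v')|^2}{2n^{2/3}}+2\int\gamma(s-\Phi(v))\sum_m\frac{\{q(m\mid v',s)-q(m\mid v,s)\}^2}{q(m\mid v,s)}\,ds .$$

Let $I_i(v,s)$ be the mutual information between $M$ and the jitter $\chi_i$ of record $i$, at fixed $(v,s)$. The $\chi_i$ are independent, so $\sum_iI_i(v,s)\le\log N$.

Write the likelihood ratio of the jittered record under $v_i'$ against $v_i$ as $1+g(\chi_i)$. Then $\mathbb Eg=0$ and $|g|\le e^{\|v_i-v_i'\|_1/\lambda}$. The sum over $m$ above equals $\mathbb E\{\mathbb E(g\mid M)^2\}$. By Pinsker's inequality it is at most

$$2e^{2\|v_i-v_i'\|_1/\lambda}\,I_i(v,s).$$

When $|y_i|\le C_0$, the exponential factor has bounded mean over $v_i'\sim P_i$. Substituting into (19) and (18) gives

$$\Delta(\eta_n)^2\le C\eta_n(n^{1/3}+\log N)\to0.\qquad∎$$

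## Appendix C: Proof of Theorem 3

Centring the covariates does not affect the ranking, since $\sum r_i=0$. When $\log p=o(n)$, Hoeffding's inequality shows that the conditions of rule 1 hold with probability tending to one. The first assertion therefore follows from Theorem 2(i), applied conditionally on the design with the true nuisance values.

Now let $\log p/\sqrt n\to c>0$.

**The quantities that drive the selection.** Put $r_i^\circ=y_i-\mu_{T_i}$, $\sigma^2=\mathbb E(r_i^\circ)^2$ and $\varsigma^2=\operatorname{Var}\{(r_i^\circ)^2\}$. The Bernoulli third moments give

$$\mathbb E\{(r_i^\circ)^2\psi_i\}=w\{(1-2\mu_1)-(1-2\mu_0)\}=2w(\mu_0-\mu_1)\ne0.$$

Thus $\varsigma>0$, and the correlation $\kappa$ between $(r_i^\circ)^2$ and $\psi_i$ is non-zero.

Let $D_{n,g}$ and $N_{n,g}$ be the standardised sums of these two variables over stratum $g$. The $L$ pairs converge to independent standard bivariate normal vectors with correlation $\kappa$. The delta method gives

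$$Z_g=\sqrt{\tfrac L{L-1}}\,(N_{n,g}-\bar N_n)+o_P(1).\tag{20}$$

Put $s_g^2=\sum_{i\in g}r_i^2$, $s_0^2=n\sigma^2/L$ and $c_1=\varsigma/\sigma^2$. Replacing $r_i$ by $r_i^\circ$ changes $s_g^2$ by $O_P(1)$, so

$$s_g^2/s_0^2=1+c_1\sqrt{L/n}\,D_{n,g}+O_P(1/n).\tag{21}$$

**The tail of one screening statistic.** Given $V$, the screening statistics are independent. In stratum $g$ each is a sum $X$ of the $r_i$ with independent random signs. Its cumulant function is

$$\sum_{i\in g}\log\cosh(tr_i)=\frac{t^2s_g^2}2-\frac{t^4}{12}\sum_{i\in g}r_i^4+O(nt^6).$$

For $a\asymp n^{3/4}$, tilt exponentially so that the mean becomes $a$. The tilt is $t=\{1+o_P(1)\}a/s_g^2\asymp n^{-1/4}$.

The function $e^{-t(x-a)}1\{x>a\}$ has bounded variation. By the Berry–Esseen theorem, its tilted expectation is

$$\frac{1+o_P(1)}{\sqrt{2\pi}\,ts_g}+O_P(n^{-1/2}).$$

The first term has order $n^{-1/4}$ and dominates. Undoing the tilt,

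$$\mathbb P(|X|>a\mid V)=\{1+o_P(1)\}\sqrt{\frac2\pi}\,\frac{s_g}a\exp\Big\{-\frac{a^2}{2s_g^2}-\frac{a^4\sum_{i\in g}r_i^4}{12s_g^8}\Big\}.\tag{22}$$

**The winning stratum.** For fixed $x$, put

$$a(x)^2=2s_0^2\{\log(p/L)-\tfrac12\log\log p+x\}.$$

At $a=a(x)$, the quartic term in (22) converges to a constant that depends on neither $g$ nor $x$. By (21) and (22), there is a constant $c_0$ such that

$$(p/L)\,\mathbb P\{|X|>a(x)\mid V\}=\exp\{-x+c_1c\sqrt L\,D_{n,g}-c_0+o_P(1)\}.$$

On the scale $x$, the stratum maxima therefore converge, jointly with the $(D_{n,g},N_{n,g})$, to

$$c_1c\sqrt L\,D_g-c_0+\Gamma_g,$$

where the $\Gamma_g$ are standard Gumbel variables independent of each other and of the normal limits. The index $G$ of the largest has the stated conditional distribution.

Decompose the limit of each $N_{n,g}$ into $\kappa D_g$ and an independent normal part. Equation (20) then gives the stated limit of $Z_J$.

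**Consequences.** The weights $\exp(c_1c\sqrt L\,D_g)$ increase strictly with $D_g$, so $\mathbb E(D_G-\bar D)>0$. The limit of $Z_J$ thus has non-zero mean. If $J$ were asymptotically independent of $(Z_1,\dots,Z_L)$, that limit would be standard normal, so independence fails.

As $c\to\infty$, $D_G$ tends to $\max_gD_g$. As $L\to\infty$, $\max_gD_g-\bar D$ tends to infinity in probability. Since $\kappa\ne0$ is fixed, the limiting rejection probability can be made arbitrarily close to one.

**The affine version.** The same limit holds for the affine criteria of Appendix B. For a centred covariate, such a criterion is the signed sum of

$$r_i^*=r_i^\circ-n^{-1}\sum_kr_k^\circ$$

over the covariate's stratum. These residuals are bounded and satisfy (21), so the argument above applies unchanged. This justifies the remark on the resampling fraction in Section 4. ∎
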